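\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,parskip}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\cconc}{C_{\mathsf{conc}}}
\newcommand{\call}{C_{\mathsf{all}}}
\newcommand{\cpush}{C_{\mathsf{push}}}
\newcommand{\kconc}{\kappa_{\mathsf{conc}}}
\newcommand{\kpush}{\kappa_{\mathsf{push}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Smoothed Sample Complexity of Policy Learning with $\mu$-Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without policy completeness, learning with $\mu$-resets can require $\exp(\Omega(H))$ trajectories, and $\exp(\Omega(\sqrt H))$ even under realizability and pushforward concentrability. The hard instances are Block MDPs with a few latent states. We prove that no lower bound of this kind survives a small random perturbation of the reset distribution. Fix any Block MDP with $S$ latent states and any policy class $\Pi$, and perturb the latent reset weights once, by a relative amount $\sigma$. At constant accuracy and confidence, $A^{2S+1}\poly(S,H,1/\sigma)\log|\Pi|$ trajectories suffice under bounded policy-class concentrability, and $A^2(SH/\sigma)^{O(\log H)}\log|\Pi|$ suffice under bounded pushforward concentrability. The results extend to low-rank MDPs. They require no realizability, no simulator, and no class of decoders or value functions.
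\end{abstract}

\section{Introduction}
The $\mu$-resets protocol of Kakade and Langford \cite{KL02} relieves the learner of exploration by supplying a distribution over states at every layer.

\begin{definition}[$\mu$-Resets]
In each round the learner names a layer $h$, receives a fresh state $x_h\sim\mu_h$, and acts until the episode ends.
\end{definition}

The learner holds a policy class $\Pi$ and seeks $\widehat\pi$ with $V^{\widehat\pi}\ge\max_{\pi\in\Pi}V^\pi-\eps$. Conservative Policy Iteration \cite{KL02} and PSDP \cite{BKSN03} achieve this with polynomially many trajectories when $\mu$ has good coverage and $\Pi$ is \emph{complete}, meaning that it contains the greedy improvement of each of its members. We ask whether completeness is needed for typical reset distributions, or only for exceptional ones.

\textit{Notation.} The MDP $M=(\X,\A,H,P,R,d_1)$ has finite layers $\X_1,\dots,\X_H$, with $H\ge2$, and $A$ actions. Rewards are nonnegative and sum to at most $1$ on every trajectory. The class $\Pi$ is finite and its policies are deterministic. We write $\Pi_h$ for its restriction to layer $h$ and $d_h^\pi$ for occupancy measures, and we set $\mu_1=d_1$. The coefficient $\cconc$ is the largest value of $\|d_h^\pi/\mu_h\|_\infty$ over $h$ and $\pi\in\Pi$, and $\call$ is the same maximum over all policies. The coefficient $\cpush$ is the largest value of $\|P(\cdot\mid x,a)/\mu_h\|_\infty$ over $h$, $x\in\X_{h-1}$ and $a$.

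The worst case is understood. Krishnamurthy, Li and Sekhari \cite{KLS25} prove a $2^{\Omega(H)}$ lower bound for agnostic learning. For classes containing an optimal policy, Li \cite{Li26} gives a $2^{\Omega(H)}$ lower bound with $\call\le4$, and shows that the rate under bounded $\cpush$ is $2^{\Theta(\sqrt H)}$. On the positive side, \cite{KLS25} learn Block MDPs agnostically under bounded $\cpush$ if the learner also has a local simulator. Without resets, \cite{SDMMS21} obtain an $(HA)^{O(d)}$ bound for time-homogeneous dynamics of rank $d$. A layered MDP with $S$ latent states per layer can have $d$ of order $SH$, so that bound is exponential here.

Both constructions in \cite{Li26} have four latent states per layer and depend on an exact cancellation. In the pushforward construction, for example, the signal that would reveal the next bit of a hidden key is proportional to $\mu(\text{real})-\mu(\text{decoy})/4$, and these two masses are set to $1/8$ and $1/2$.

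Perturbing the masses removes this particular cancellation, but it is not clear that it helps in general. A perturbed reset is still a single distribution. It reveals one linear functional of an $S$-dimensional value vector, and among exponentially many policies, some with very different value vectors can still look alike. We show that it helps on every instance.

\paragraph{Our results.} We first define the MDPs and the perturbations that we consider.

\begin{definition}[Rank]
$M$ has rank $S$ if for each $h\ge2$ there are distributions $\psi_{h,1},\dots,\psi_{h,S}$ on $\X_h$ and numbers $p(s\mid x,a)\in[-1,1]$ such that
\[
P(\cdot\mid x,a)=\sum_{s=1}^S p(s\mid x,a)\,\psi_{h,s}\qquad\text{for all }x\in\X_{h-1},\ a\in\A.
\]
\end{definition}

In a Block MDP the $\psi_{h,s}$ are the emission distributions. Any MDP whose transition matrices have rank at most $S$ also qualifies, by taking a maximum-volume basis among its next-state distributions. We call $s$ a latent state in either case. Let $q_h^\pi(s)=\E^\pi[p(s\mid x_{h-1},a_{h-1})]$, so that $d_h^\pi=\sum_sq_h^\pi(s)\psi_{h,s}$, and put
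\[
\bar q_h(s)=\max_{\pi\in\Pi}|q^\pi_h(s)|,\qquad
\bar p_h(s)=\max_{x\in\X_{h-1},\,a\in\A}|p(s\mid x,a)|.
\]

\begin{definition}[Smoothed resets]
After $M$ and $\Pi$ are fixed, independent weights $z_h(s)\ge0$ are drawn for $2\le h\le H$ and $s\in[S]$, with $Z_h:=\sum_sz_h(s)\in(0,1]$ almost surely. The resets are
\[
\mu_h=\frac1{Z_h}\sum_sz_h(s)\,\psi_{h,s}.
\]
\end{definition}

\begin{definition}[Smoothness coefficients]
Let $\phi_h(s)$ be the supremum of the density of $z_h(s)$, or $\infty$ if there is no density. With $0\cdot\infty=0$, the policy-class and pushforward smoothness coefficients are
\[
\kconc=\max_{h,s}\ \phi_h(s)\,\bar q_h(s),\qquad
\kpush=\max_{h,s}\ \phi_h(s)\,\bar p_h(s).
\]
\end{definition}

Clearly $\kconc\le\kpush$. The weights are drawn only once. Transitions and rewards are not perturbed, so no policy's value changes. The learner is told $S$ and a bound on the smoothness coefficient, but not $\psi$, $p$ or $z$. Here are the two main examples, for base weights $w_h\in\Delta([S])$ and $\sigma\in(0,1/2]$.
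\begin{itemize}
\item \emph{Relative noise.} Let $z_h(s)=w_h(s)(1+\sigma\xi_{h,s})/2$ with $\xi_{h,s}$ uniform on $[-1,1]$. This preserves the support of the resets. In a Block MDP, $\kconc\le\cconc/\sigma$ and $\kpush\le\cpush/\sigma$, where $\cconc$ and $\cpush$ refer to the base resets.
\item \emph{Additive noise.} Let $z_h(s)=(w_h(s)+\sigma\xi_{h,s}/S)/2$ with $\xi_{h,s}$ uniform on $[0,1]$. Then $\kpush\le2S/\sigma$ for every choice of base weights.
\end{itemize}

We prove two theorems, which Table~\ref{tab} compares with the worst case. In both, the probability is over the weights and the trajectories.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l c c c l}
 & $\cconc$ & $\call$ & $\cpush$ & \\ \hline
Worst case, realizable & $2^{\Omega(H)}$ & $2^{\Omega(H)}$ & $2^{\Theta(\sqrt H)}$ & \cite{Li26}\\
Worst case, agnostic & $2^{\Omega(H)}$ & $2^{\Omega(H)}$ & $2^{\Omega(H)}$ & \cite{KLS25}\\ \hline
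Smoothed, agnostic & $2^{O(S)}\poly(H)$ & $2^{O(S)}\poly(H)$ & $2^{O(S)}\poly(H)$ & Thm.~\ref{thm:conc}\\
 & & & $(SH)^{O(\log H)}$ & Thm.~\ref{thm:push}
\end{tabular}
\caption{Trajectories needed in Block MDPs with $S$ latent states when the coefficient heading the column is constant. We take $A,\eps,\delta$ constant, $\log|\Pi|\le\poly(H)$, and relative noise $\sigma=1/\poly(H)$. The lower bounds already hold for constant $S$.}
\label{tab}
\end{table}

\begin{theorem}[Upper bound for $\kconc$]\label{thm:conc}
Let $M$ have rank $S$, let $\Pi$ be arbitrary, and let the resets be smoothed with $\kconc\le\kappa$, where $\kappa\ge1$. For all $\eps,\delta\in(0,1)$, there is an algorithm that uses
\[
A^{2S+1}\cdot\poly\!\left(S,H,\kappa,\eps^{-1},\delta^{-1}\right)\cdot\log(2|\Pi|)
\]
trajectories and, with probability at least $1-\delta$, estimates $V^\pi$ to within $\eps/2$ for every $\pi\in\Pi$. The policy $\widehat\pi$ with the largest estimate then satisfies $V^{\widehat\pi}\ge\max_{\pi\in\Pi}V^\pi-\eps$.
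\end{theorem}

Under pushforward smoothness, the exponential dependence on the rank disappears.

\begin{theorem}[Upper bound for $\kpush$]\label{thm:push}
If $\kpush\le\kappa$, the guarantee of Theorem~\ref{thm:conc} can be achieved with
\[
\left(\frac{SH\kappa}{\delta}\right)^{O(\log H)}\cdot\frac{A^2\log(2|\Pi|)}{\eps^2}\quad\text{trajectories.}
\]
\end{theorem}

We note three consequences. First, for a constant number of latent states, noise of size $1/\poly(H)$ makes every hard entry of Table~\ref{tab} polynomial. Our algorithms are proper and deterministic, so they belong to the class that the lower bounds address. Second, a robust hard instance cannot be built by adding polynomially many decoy states: under bounded $\cpush$, its smoothed complexity is at most $\exp(O(\log^2H))$. Third, for typical resets, the local simulator of \cite{KLS25} can be removed at quasi-polynomial cost.

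Some dependence on $\sigma$ is unavoidable. Relative noise moves each $\mu_h$ by at most $2\sigma$ in total variation, so the worst-case lower bounds still apply to learners that use $o(1/\sigma)$ trajectories. We do not know whether a bound polynomial in both $S$ and $H$ is possible, or whether Theorem~\ref{thm:push} holds with $\kconc$. Both algorithms use exhaustive search, and we claim only statistical efficiency.

\paragraph{Related techniques.} Smoothed analysis is due to Spielman and Teng \cite{ST04}, and the bounded-density formulation follows \cite{BV06}. For MDPs it has been used to study the running time of policy iteration \cite{CY23}. Our first algorithm grows a list of test policies until a consistency check passes, as in automata learning \cite{BBBKV00} and in \cite{KLS25}. It explores short blocks exhaustively, as in \cite{Li26}. Our second algorithm rests on Lemma~\ref{lem:pencil}, a quantitative version of an observation of Flanders \cite{Fla62}: in a linear space of matrices, every member maps the kernel of a maximum-rank member into its image. The rewriting formula \eqref{eq:rho} is modeled on cross approximation and tangent-space projection for tensor trains \cite{OT10,LOV15}. The recursion of depth $\log H$ is in the spirit of \cite{FS13}.

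\paragraph{Statement of AI Use.} The results and text of this paper were produced by an AI system.

\section{Values of Spliced Policies}
This section collects the facts that both proofs use.

\paragraph{Words.} A \emph{word} on layers $t,\dots,h$ is an element of $\Pi_t\times\dots\times\Pi_h$. Juxtaposition denotes concatenation. Let $\Omega_h$ be the set of words on layers $h,\dots,H$, and let $\Omega_{H+1}=\{\varnothing\}$ contain the empty word. For $\theta\in\Omega_h$ define
\[
f_h(\theta)=\E_{x\sim\mu_h}V_h^\theta(x),\qquad
v_h(\theta)(s)=\E_{x\sim\psi_{h,s}}V_h^\theta(x)\quad(h\ge2).
\]
Thus $f_1(\pi)=V^\pi$, and $f_h=\ip{z_h}{v_h}/Z_h$ for $h\ge2$. The learner can estimate $f_h(\theta)$ by rollouts. The vector $v_h(\theta)\in[0,1]^S$ is hidden and does not depend on the weights.

We use formal linear combinations of words. Functions of words extend linearly, concatenation extends bilinearly, and $\|\cdot\|_1$ is the sum of the absolute coefficients. A combination is \emph{affine} if its coefficients sum to $1$ and \emph{balanced} if they sum to $0$.

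Let $t<h\le H$, and run a word $u$ on layers $t,\dots,h-1$ from a distribution $\nu$ on $\X_t$. Write $\mathrm{rew}(\nu,u)$ for the expected reward collected, and let $q(\nu,u)(s)=\E[p(s\mid x_{h-1},a_{h-1})]$. The vector $q(\nu,u)$ is linear in $\nu$. For $\theta\in\Omega_h$,
\begin{equation}\label{eq:factor}
\E_{x\sim\nu}V_t^{u\theta}(x)=\mathrm{rew}(\nu,u)+\ip{q(\nu,u)}{v_h(\theta)}.
\end{equation}
For a balanced combination $y$ of words in $\Omega_h$ the first term cancels, so
\begin{equation}\label{eq:transfer}
f_t(uy)=\ip{q(\mu_t,u)}{v_h(y)},\qquad
|f_t(uy)|\le\sum_s\bar p_h(s)\,|v_h(y)(s)|\le\|v_h(y)\|_1 .
\end{equation}

\paragraph{Importance sampling guarantee.} For $w\in\Omega_t$ and a set $F\subseteq\{t,\dots,H\}$, let $w[F]$ be the set of words in $\Omega_t$ that agree with $w$ outside $F$. The next lemma is a stratified form of the standard trajectory estimator \cite{KMN99}.

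\begin{lemma}\label{lem:is}
Let $|F|\le j$ and $\eta,\delta'\in(0,1)$. From $A^j\lceil3\eta^{-2}\log(2|\Pi|^j/\delta')\rceil$ trajectories started at $\mu_t$, one can estimate $f_t$ to within $\eta$ on all of $w[F]$, with probability at least $1-\delta'$.
\end{lemma}
\begin{proof}
For each $a\in\A^F$, run $n$ trajectories that play $a$ on $F$ and follow $w$ elsewhere. To estimate $f_t(\theta)$, add the returns of all trajectories with $a_h=\theta_h(x_h)$ for every $h\in F$, and divide by $n$. Such a trajectory has the same probability under $\theta$ as in the run that plays its actions. Hence the estimate is unbiased, and the probabilities of matching $\theta$ sum to one over $a$. The estimate is therefore a sum of independent terms in $[0,1/n]$ with total variance at most $1/n$. By Bernstein's inequality, its error exceeds $\eta$ with probability at most $2e^{-n\eta^2/3}$. Take a union bound over at most $|\Pi|^j$ words.
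\end{proof}

\section{Upper Bound under Policy-Class Smoothness}
Here we prove Theorem~\ref{thm:conc}. The idea is that the $2S$ resets preceding a layer give $2S$ independent views of any value difference that affects a policy in $\Pi$. These views are unlikely to all miss it. Set
\[
\lambda=\frac{\eps}{2H},\qquad
\tau=\frac{\delta\lambda^2}{1408\,HS^4\kappa^2},\qquad
\eta=\frac{\tau}{40S},\qquad
m=1+\left\lfloor HS\log_2\frac{16S^{3/2}}{\tau}\right\rfloor .
\]

\paragraph{Algorithm.} A \emph{probe} of layer $h\ge2$ is a pair $(t,u)$, where $\max\{1,h-2S\}\le t<h$ and $u$ is a word on layers $t,\dots,h-1$. Algorithm~\ref{alg:window} keeps a list $\Lambda\subseteq\Pi$ and estimates $\widetilde f_t$.

A \emph{certificate} for $\pi\in\Pi$ is a sequence $c_2,\dots,c_H$ with two properties. First, $c_h$ is an affine combination of $\{w_{h:H}:w\in\Lambda\}$ with $\|c_h\|_1\le5S$. Second, with $c_{H+1}=\varnothing$, the residuals $y_h=\pi_hc_{h+1}-c_h$ satisfy
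\begin{equation}\label{eq:cert}
|\widetilde f_t(uy_h)|\le\tau/2\qquad\text{for all $2\le h\le H$ and all probes $(t,u)$ of layer $h$.}
\end{equation}
Each word in $uy_h$ agrees with a member of $\Lambda$ outside layers $t,\dots,t+2S$, so the algorithm has an estimate for it. If it has several, it uses the first.

\begin{algorithm}[t]
\caption{\textsf{WindowSearch}}\label{alg:window}
\begin{algorithmic}[1]
\State Initialize $\Lambda=\{w^0\}$ for an arbitrary $w^0\in\Pi$.
\For{at most $m$ rounds}
\State Let $w$ be the newest member of $\Lambda$.
\State For each $t\in[H]$, estimate $f_t$ on $w_{t:H}[\{t,\dots,\min(t+2S,H)\}]$ to accuracy $\eta$.
\If{every $\pi\in\Pi$ has a certificate $(c_h^\pi)_h$}
\State \Return the estimates $\widehat V^\pi=\widetilde f_1(\pi_1c^\pi_2)$.
\EndIf
\State Add to $\Lambda$ a policy that has no certificate.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Proof of Theorem~\ref{thm:conc}.} We show that probes detect every relevant error, that certificates give accurate estimates, and that the list stays short.

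\begin{lemma}[Probes detect relevant errors]\label{lem:window}
With probability at least $1-\delta/2$ over the weights, the following holds for all $2\le h\le H$ and all $\zeta\in[-10S,10S]^S$. If $|\ip{q(\mu_t,u)}{\zeta}|\le\tau$ for every probe $(t,u)$ of layer $h$, then $|\ip{q_h^\pi}{\zeta}|\le\lambda$ for every $\pi\in\Pi$.
\end{lemma}
\begin{proof}
If $h\le2S+1$, then $(1,\pi_{1:h-1})$ is a probe, and the claim follows from $\tau\le\lambda/2$. Otherwise the layers $h-2S,\dots,h-1$ are all smoothed. Take a grid of at most $(11S^2/\tau)^S$ points such that every point of the cube is within $\tau$ of the grid in $\ell_1$. All the vectors $q$ have entries in $[-1,1]$. So if some $\zeta$ violates the claim, a grid point $\zeta'$ satisfies
\[
\text{(a) } |\ip{q_h^\pi}{\zeta'}|\ge\lambda/2\ \text{ for some }\pi\in\Pi,\qquad
\text{(b) } |\ip{q(\mu_t,u)}{\zeta'}|\le2\tau\ \text{ for all probes.}
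\]
Condition (a) does not involve the weights. Fix a grid point satisfying it, and fix one such $\pi$. For $h-2S\le t<h$, define $\zeta_t(s)=\ip{q(\psi_{t,s},\pi_{t:h-1})}{\zeta'}$. By linearity $\ip{q_t^\pi}{\zeta_t}=\ip{q_h^\pi}{\zeta'}$, so some $s$ has $\bar q_t(s)|\zeta_t(s)|\ge\lambda/(2S)$.

Condition (b) for the probe $(t,\pi_{t:h-1})$ gives $|\ip{z_t}{\zeta_t}|\le2\tau Z_t\le2\tau$. Given the other coordinates of $z_t$, this confines $z_t(s)$ to an interval of length $4\tau/|\zeta_t(s)|$. Since $\phi_t(s)\le\kappa/\bar q_t(s)$, the probability is at most $8S\kappa\tau/\lambda$. These $2S$ events are independent. Summing over layers and grid points bounds the failure probability by
\[
H\left(\frac{11S^2}{\tau}\right)^S\left(\frac{8S\kappa\tau}{\lambda}\right)^{2S}
=H\left(\frac{\delta}{2H}\right)^S\le\frac\delta2.\qedhere
\]
\end{proof}

Apply Lemma~\ref{lem:is} with $\delta'=\delta/(2mH)$ at each call, conditionally on the weights and the past. With probability at least $1-\delta$, all estimates are $\eta$-accurate and Lemma~\ref{lem:window} holds. We work on this event. Since $\|y_h\|_1\le10S$,
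\begin{equation}\label{eq:noise}
|\widetilde f_t(uy_h)-f_t(uy_h)|\le10S\eta=\tau/4 .
\end{equation}

\paragraph{Certificates are accurate.} Suppose $\pi$ has a certificate. Each $y_h$ is balanced and $v_h(y_h)\in[-10S,10S]^S$. By \eqref{eq:transfer}, \eqref{eq:cert} and \eqref{eq:noise}, Lemma~\ref{lem:window} applies to $\zeta=v_h(y_h)$. It gives $|f_1(\pi_{1:h-1}y_h)|=|\ip{q_h^\pi}{v_h(y_h)}|\le\lambda$. The residuals telescope:
\[
\pi-\pi_1c_2=\sum_{h=2}^H\pi_{1:h-1}\,y_h .
\]
Hence $|V^\pi-\widehat V^\pi|\le(H-1)\lambda+5S\eta\le\eps/2$.

\paragraph{The list stays short.} Let $\gamma=\tau/(16S)$. For $h\ge2$, let $\Delta_h$ be the largest absolute determinant of $S$ vectors chosen from
\[
\{v_h(w_{h:H}-w^0_{h:H}):w\in\Lambda\}\ \cup\ \{\gamma e_1,\dots,\gamma e_S\}.
\]
This quantity never decreases, and $\gamma^S\le\Delta_h\le S^{S/2}$ by Hadamard's inequality.

Given $\pi$, expand $v_h(\pi_{h:H}-w^0_{h:H})$ in a basis attaining $\Delta_h$. Suppose that for every $h$, all coefficients lie in $[-2,2]$. Dropping the terms $\gamma e_s$ gives an affine combination $c_h$ of listed suffixes with
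\[
\|c_h\|_1\le1+4S\le5S,\qquad\|v_h(\pi_{h:H}-c_h)\|_1\le2S\gamma=\tau/8 .
\]
We can write $y_h=(\pi_{h:H}-c_h)-\pi_h(\pi_{h+1:H}-c_{h+1})$, where the second term vanishes for $h=H$. By \eqref{eq:transfer}, $|f_t(uy_h)|\le\tau/4$ for every probe. By \eqref{eq:noise}, the $c_h$ form a certificate.

A policy without a certificate therefore has a coefficient outside $[-2,2]$ at some layer $h$. By Cramer's rule, adding it to $\Lambda$ at least doubles $\Delta_h$. There are at most $HS\log_2(\sqrt S/\gamma)$ doublings in total, so the algorithm returns within $m$ rounds.

\paragraph{Final guarantee.} There are at most $mH$ calls to Lemma~\ref{lem:is}, each with $j=2S+1$. The number of trajectories is
\[
\widetilde O\!\left(\frac{A^{2S+1}S^{12}H^8\kappa^4}{\eps^4\delta^2}\,\log(2|\Pi|)\right),
\]
where $\widetilde O$ hides logarithms of $SH\kappa/(\eps\delta)$. \qed

\section{Upper Bound under Pushforward Smoothness}
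We now prove Theorem~\ref{thm:push}. Exploring $2S$ consecutive layers is too expensive, so we must extract more from a single reset.

\paragraph{Why is one reset per layer enough?} Cut each word at some layer, and view $f_h$ as a matrix with rows indexed by prefixes and columns by suffixes. A linear relation among the columns may be an accident of the weights $z_h$, and so may a relation among the rows. However, the \emph{product} of a row relation and a column relation holds at each latent state separately, unless the weights are unlucky. The next lemma proves this for all approximate relations at once, with no dependence on the size of the matrix.

\begin{lemma}[Products of relations]\label{lem:pencil}
Let $\Phi(\xi)=\Phi_0+\xi T$ for real matrices $\Phi_0,T$ with $\operatorname{rank}T\le r$, where $r\ge1$, and let $\tau,\lambda>0$. Call $\xi\in\mathbb R$ \emph{bad} if there are vectors $g,y$ with $\|g\|_1,\|y\|_1\le1$ and
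\[
\|g^\top\Phi(\xi)\|_\infty\le\tau,\qquad\|\Phi(\xi)y\|_\infty\le\tau,\qquad|g^\top Ty|>\lambda .
\]
The bad set has Lebesgue measure at most $4r^2\tau/\lambda$.
\end{lemma}
\begin{proof}
Let $\Delta=2r\tau/\lambda$. Suppose $\xi_0,\dots,\xi_r$ are bad and pairwise at least $\Delta$ apart, with witnesses $(g_i,y_i)$. Let $G_{ij}=g_i^\top Ty_j$. For $i\ne j$,
\[
|\xi_i-\xi_j|\,|G_{ij}|=\left|g_i^\top\Phi(\xi_i)y_j-g_i^\top\Phi(\xi_j)y_j\right|\le2\tau,
\]
so $|G_{ij}|\le\lambda/r$. Since $|G_{ii}|>\lambda$, the matrix $G$ is strictly diagonally dominant and has rank $r+1$. This contradicts $\operatorname{rank}T\le r$. A maximal $\Delta$-separated set of bad points thus has at most $r$ elements, and $r$ intervals of length $2\Delta$ cover the bad set.
\end{proof}

We will use the lemma to rewrite every word in terms of a set of words that is cheap to measure. Each rewriting multiplies the existing error by a polynomial factor, so we schedule the rewritings to nest only $\log H$ deep. For the rest of this section, set
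\[
r=S+2,\qquad L=\lceil\log_2H\rceil,\qquad B=3Hr^2,\qquad K=\frac{96\,r^6H^3\kappa}{\delta},
\]
\[
\eta=\frac{\eps}{2(B+K)^L},\qquad E_i=(B+K)^i\eta .
\]

\paragraph{Dyadic blocks.} For $2\le h\le H$, the \emph{level} $\ell(h)$ is the largest $i$ such that $2^i$ divides $H+1-h$, and $h^+=h+2^{\ell(h)}$. Passing from $h$ to $h^+$ deletes the lowest nonzero binary digit of $H+1-h<2^L$. So iterating this map reaches $H+1$ in at most $L$ steps, through strictly increasing levels below $L$. For the first layer, set $\ell(1)=L$ and $1^+=H+1$.

The \emph{chain} of $h$ consists of the terms of the sequence $h+1,(h+1)^+,((h+1)^+)^+,\dots$ that are smaller than $h^+$. For $h\ge2$ these are the layers $h+2^i$ with $0\le i<\ell(h)$, and $h+2^i$ has level $i$. Hence, for every $h\ge1$, the sequence reaches $h^+$ exactly, and the levels along the chain strictly increase and stay below $\ell(h)$.

\paragraph{Algorithm.} Algorithm~\ref{alg:dyadic} works backward from $W_{H+1}=\{\varnothing\}$. At layer $h$ it computes an estimate $\widehat f_h$ of $f_h$ on
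\[
\D_h=\Pi_h\times\dots\times\Pi_{h^+-1}\times W_{h^+}.
\]
For $h\ge2$ it then builds a set $W_h\subseteq\D_h$, and a map $\rho_h$ that sends each $\theta\in\D_h$ to an affine combination of words in $W_h$. The map acts on longer words by $\rho_h(u\theta)=u\rho_h(\theta)$. Applying the maps along the chain of $h$, last one first, turns a word in $\D_h$ into a combination of words in $\Pi_h\times W_{h+1}$. Note that $\D_1\supseteq\Pi$.

\begin{algorithm}[t]
\caption{\textsf{DyadicSearch}}\label{alg:dyadic}
\begin{algorithmic}[1]
\State Initialize $W_{H+1}=\{\varnothing\}$.
\For{$h=H,\dots,1$}
\State Using Lemma~\ref{lem:is}, compute estimates $\widetilde f_h$ of $f_h$ on $\Pi_h\times W_{h+1}$ to accuracy $\eta$.
\State Let $h_1<\dots<h_j$ be the chain of $h$, which may be empty.
\State For $\theta\in\D_h$, set $\widehat f_h(\theta)=\widetilde f_h\big(\rho_{h_1}\circ\dots\circ\rho_{h_j}(\theta)\big)$.
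\State If $h\ge2$, compress $\widehat f_h$ with tolerance $E=E_{\ell(h)}$ to obtain $(W_h,\rho_h)$.
\EndFor
\State \Return the estimates $\widehat V^\pi=\widehat f_1(\pi)$.
\end{algorithmic}
\end{algorithm}

\paragraph{The compression step.} Each $k\in\{h+1,\dots,h^+\}$ is a \emph{cut}. It writes $\D_h=U_k\times Y_k$, where $U_k$ is the set of words on layers $h,\dots,k-1$, and it splits a word as $\theta=\theta_{<k}\theta_{\ge k}$.

At each cut, choose sets $I_k\subseteq U_k$ and $J_k\subseteq Y_k$ of size at most $r$. For each $u\in U_k$ choose an affine combination $\alpha_k(u)$ of $I_k$, and for each $w\in Y_k$ an affine combination $\beta_k(w)$ of $J_k$. These combinations must have norm at most $r$ and satisfy
\begin{equation}\label{eq:interp}
\big|\widehat f_h\big((u-\alpha_k(u))\,w\big)\big|\le(r+1)E,\qquad
\big|\widehat f_h\big(u\,(w-\beta_k(w))\big)\big|\le(r+1)E
\end{equation}
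for all $u\in U_k$ and $w\in Y_k$. If no such choice exists, ignore \eqref{eq:interp}. Also let $I_h=\{\varnothing\}$ and $\alpha_h(\varnothing)=\varnothing$.

For $\theta\in\D_h$ define
\[
g_k=\alpha_{k-1}(\theta_{<k-1})\,\theta_{k-1}-\alpha_k(\theta_{<k}),\qquad
y_k=\theta_{\ge k}-\beta_k(\theta_{\ge k}),
\]
and set
\begin{equation}\label{eq:rho}
\rho_h(\theta)=\sum_{k=h+1}^{h^+}g_k\,\beta_k(\theta_{\ge k})+\alpha_{h^+}(\theta_{<h^+})\,\theta_{\ge h^+}.
\end{equation}
Each $g_k$ is balanced and has norm at most $2r$. So $\rho_h(\theta)$ is affine, with $\|\rho_h(\theta)\|_1\le2Hr^2+r\le B$. It is supported on
\begin{equation}\label{eq:W}
W_h:=\big(I_{h^+}\times W_{h^+}\big)\ \cup\ \bigcup_{k=h+1}^{h^+}\big((I_{k-1}\times\Pi_{k-1})\cup I_k\big)\times J_k .
\end{equation}
The sum $\sum_kg_k\theta_{\ge k}$ telescopes to $\theta-\alpha_{h^+}(\theta_{<h^+})\theta_{\ge h^+}$. Therefore
\begin{equation}\label{eq:products}
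\theta-\rho_h(\theta)=\sum_{k=h+1}^{h^+}g_k\,y_k .
\end{equation}
Every term on the right is the product of a row relation and a column relation.

\paragraph{Proof of Theorem~\ref{thm:push}.} We bound the error of one compression and then track errors across levels. Define
\[
\err_h=\max_{\theta\in\D_h}\sum_s\bar p_h(s)\,\big|v_h(\theta-\rho_h(\theta))(s)\big| .
\]

\begin{lemma}[Compression]\label{lem:compress}
Fix $h\ge2$ and let $E=E_{\ell(h)}$. With probability at least $1-\delta/(2H)$, the following implication holds: if $|\widehat f_h-f_h|\le E$ on $\D_h$, then $\err_h\le KE$.
\end{lemma}
\begin{proof}
\emph{The good event.} The set $W_{h^+}$ is computed from trajectories that start at layers $h^+$ or later, so it is independent of $z_h$. Condition on it. For a cut $k$ and a latent state $s$, let $T_{k,s}$ be the $U_k\times Y_k$ matrix with entries $v_h(uw)(s)$. This matrix is now fixed. Its rank is at most $S+1$ by \eqref{eq:factor}, or because it has one column if $k=H+1$. The matrix $F_k$ with entries $f_h(uw)$ has rank at most $S+1$ for the same reason, and
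\[
Z_hF_k=\sum_sz_h(s)\,T_{k,s}.
\]
Fix $k$ and $s$ with $\bar p_h(s)>0$, and condition on the other coordinates of $z_h$. Apply Lemma~\ref{lem:pencil} with
\[
\Phi_0=\sum_{s'\ne s}z_h(s')T_{k,s'},\qquad T=T_{k,s},\qquad\tau=3E,\qquad
\lambda=\lambda_s:=\frac{24\,r^2H^2S\kappa E}{\delta\,\bar p_h(s)} .
\]
The density of $z_h(s)$ is at most $\kappa/\bar p_h(s)$, so $z_h(s)$ is bad with probability at most $\delta/(2H^2S)$. With probability at least $1-\delta/(2H)$, this happens for none of the at most $HS$ pairs $(k,s)$. Assume this event, and assume $|\widehat f_h-f_h|\le E$ on $\D_h$.

\emph{The constraints are feasible.} Append a coordinate $1$ to each row of $F_k$. The resulting vectors span a space of dimension at most $r$. Choose a maximum-volume basis among them, that is, a barycentric spanner \cite{AK08}. By Cramer's rule, every row is an affine combination of the chosen rows with coefficients in $[-1,1]$. Do the same for the columns. These relations are exact for $f_h$ and have norm at most $r+1$, so they satisfy \eqref{eq:interp}.

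The algorithm's choice therefore satisfies \eqref{eq:interp} too. For that choice, the same inequalities hold for $f_h$ with right side $2(r+1)E$.

\emph{The products are small.} Fix $\theta\in\D_h$ and a cut $k$. We have
\[
g_k=\big(\alpha_{k-1}(\theta_{<k-1})-\theta_{<k-1}\big)\theta_{k-1}+\big(\theta_{<k}-\alpha_k(\theta_{<k})\big),
\]
where the first term vanishes if $k=h+1$. The row relations at cuts $k-1$ and $k$ give $\|g_k^\top F_k\|_\infty\le4(r+1)E$. The column relation at cut $k$ gives $\|F_ky_k\|_\infty\le2(r+1)E$.

The vectors $g_k/(2r)$ and $y_k/(2r)$ have $\ell_1$ norm at most one. Since $r\ge3$ and $Z_h\le1$, they satisfy the first two conditions of Lemma~\ref{lem:pencil} at $\xi=z_h(s)$. These vectors depend on $z_h$, which is harmless because badness quantifies over all vectors. As $z_h(s)$ is not bad,
\[
|v_h(g_ky_k)(s)|=|g_k^\top T_{k,s}\,y_k|\le4r^2\lambda_s .
\]
Multiply by $\bar p_h(s)$ and sum over $k$ and $s$. By \eqref{eq:products}, $\err_h\le96\,r^4H^3S^2\kappa E/\delta\le KE$.
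\end{proof}

\begin{lemma}[Error propagation]\label{lem:prop}
Suppose that every $\widetilde f_h$ is $\eta$-accurate and that the implication of Lemma~\ref{lem:compress} holds for every $h\ge2$. Then $|\widehat f_h-f_h|\le E_{\ell(h)}$ on $\D_h$ for every $h\in[H]$.
\end{lemma}
\begin{proof}
We use backward induction on $h$. By the induction hypothesis, $\err_{h'}\le KE_{\ell(h')}$ for all $h<h'\le H$. Let $\ell=\ell(h)$, fix $\theta\in\D_h$, and apply the maps of the chain one at a time.

The maps are applied in decreasing order of level, and all their levels are below $\ell$. A map $\rho_{h'}$ of level $i$ is thus preceded by at most $\ell-1-i$ others, so it acts on a combination of norm at most $B^{\ell-1-i}$. Since $\rho_{h'}$ returns affine combinations, \eqref{eq:transfer} shows that this step changes the value of $f_h$ by at most $B^{\ell-1-i}KE_i$. The final combination has norm at most $B^\ell$, so replacing $f_h$ by $\widetilde f_h$ costs at most $B^\ell\eta$. In total,
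\[
|\widehat f_h(\theta)-f_h(\theta)|\le B^\ell\eta+\sum_{i=0}^{\ell-1}B^{\ell-1-i}K(B+K)^i\eta=(B+K)^\ell\eta=E_\ell .\qedhere
\]
\end{proof}

\paragraph{Final guarantee.} Call a set $w[F]$ with $|F|\le1$ a \emph{line}. The set $W_{H+1}$ is one line. If $W_{h^+}$ is a union of $n\ge1$ lines, then by \eqref{eq:W}, $W_h$ is a union of at most $rn+2Hr^2\le Bn$ lines. Iterating $h\mapsto h^+$ reaches $H+1$ within $L$ steps, so every $W_h$ is a union of at most $B^L$ lines. Hence $\Pi_h\times W_{h+1}$ is a union of at most $B^L$ sets $w[F]$ with $|F|\le2$.

Apply Lemma~\ref{lem:is} to each of these sets with $\delta'=\delta/(2HB^L)$, conditionally on the weights and the past. Together with Lemma~\ref{lem:compress} and a union bound, this gives the hypotheses of Lemma~\ref{lem:prop} with probability at least $1-\delta$. On that event, $|\widehat V^\pi-V^\pi|\le E_L=\eps/2$ for every $\pi\in\Pi$. The number of trajectories is at most
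\[
HB^LA^2\left\lceil\frac{12(B+K)^{2L}}{\eps^2}\log\frac{4HB^L|\Pi|^2}{\delta}\right\rceil
\le\left(\frac{SH\kappa}{\delta}\right)^{O(\log H)}\cdot\frac{A^2\log(2|\Pi|)}{\eps^2},
\]
as claimed. \qed

\end{document}
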